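\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\title{The Sharp Limit of Exact Partitioning of Planted Models\\ by Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much signal a semidefinite relaxation needs to partition a dense planted graph exactly. Plant $r$ clusters of size $k$ and edge density $p$ among $n$ vertices with fixed background density $q$, and let $\lambda=k(p-q)/\sqrt{nq(1-q)}$. For $r\sqrt{n\log n}\ll k\ll n/\log n$, the nuclear norm relaxation succeeds if $\lambda>2$. We prove that if $\lambda<2$, then \emph{every} semidefinite relaxation of size $\exp(o(k^2/n))$ fails. No complexity assumption is used. We also show that no relaxation of size $2^{o(n)}$, and hence no sum-of-squares relaxation of degree $o(n)$, improves on the eigenvalue bound for the Sherrington--Kirkpatrick model. For hypergraphs of every order we obtain a trade-off between size and signal, without a sharp constant.
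\end{abstract}

\section{Introduction}

A \emph{planted model} hides clusters in a random graph or hypergraph by making edges inside clusters more likely than other edges. Convex relaxation is a standard way to find the clusters. One chooses a convex set containing all candidate partitions, maximizes the agreement with the observed edges over this set, and proves that the planted partition is the maximizer.

Ke and Honorio \cite{KH} proposed such a program for models of any order $m$, based on the tensor nuclear norm. Their aim was to locate the regime where exact partitioning can be done efficiently. Convexity alone does not give efficiency: the convex hull of all partitions is a convex set, and the tensor nuclear norm is NP-hard to compute for $m\ge3$ \cite{FL}. The natural question is therefore what the best relaxation with a \emph{small semidefinite description} can do.

In this paper we answer this question for dense graphs in a wide range of cluster sizes, including the constant. The nuclear norm program is asymptotically optimal, and adding subexponentially many variables and constraints does not lower its threshold. For $m\ge4$ we show that the rate stated in \cite{KH} is out of reach of all polynomial-size semidefinite relaxations.

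\textbf{Related Works.}
Nuclear norm relaxations for planted graphs were analyzed in \cite{AV,CX}. For one cluster, Hajek, Wu and Xu \cite{HWX} gave necessary and sufficient conditions, within constant factors, for a particular semidefinite program. Conditional hardness results for tensor clustering appear in \cite{LZ}.

Lee, Raghavendra and Steurer \cite{LRS} proved the first superpolynomial lower bounds against all semidefinite relaxations of explicit problems, in the worst case. Recent preprints give exponential bounds for matching and for constraint satisfaction \cite{OAI,KL}; see also \cite{BI}. Closest to our approach, Brown-Cohen and Raghavendra \cite{BR} used the pseudo-calibration of Barak et al.\ \cite{BHK} against all \emph{linear} programs on random constraint satisfaction problems.

For the Sherrington--Kirkpatrick (SK) model, sum-of-squares is known not to beat the eigenvalue bound at degree $2$ \cite{MS}, at degree $4$ \cite{KB,MRX}, and at degree $n^\delta$ for a small $\delta>0$ \cite{GJ}. Bandeira, Kunisky and Wein \cite{BKW} predicted nearly exponential hardness from a low-degree analysis of the negatively spiked Wishart model, and \cite{BBK} extended the prediction to partitions. We take our auxiliary planted distribution from these two papers. Low-degree bounds do not imply hardness in general \cite{Mao}, and finding their rigorous consequences is an active problem \cite{HKK}.

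\textbf{Summary of our contributions.}
\begin{itemize}
\item We find the sharp threshold for exact partitioning of dense planted graphs by arbitrary semidefinite relaxations (Theorem \ref{thm:sharp}).
\item We show that beating the eigenvalue bound on a Wigner matrix requires size $\exp(\Omega(k^2/n))$ (Theorem \ref{thm:wigner}). For the SK model this is $2^{\Omega(n)}$, which is optimal.
\item We give a size lower bound for planted models of every order (Theorem \ref{thm:high}).
\item The main tool is a sum-of-squares approximation that is free of all dimensions (Lemma \ref{lem:gram}). It loses a constant factor in the signal. We remove the loss by planting in many small steps (Lemma \ref{lem:pos}).
\end{itemize}

\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. The operator and nuclear norms are $\|\cdot\|_\op$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For a function $F$ of a standard Gaussian $\xi$, put $\|F\|_{L^2}^2=\E\|F(\xi)\|^2$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $H=I-\one\one^\top/n$. PSD means positive semidefinite, and w.h.p.\ means with probability $1-o(1)$.

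A \emph{Wigner matrix} $W$ is symmetric with zero diagonal, and the variables $\sqrt n\,W_{ij}$, $i<j$, are independent copies of a fixed sub-Gaussian variable with mean $0$ and variance $1$. We use the following standard facts \cite{AGZ,BvH,Ver}.
\begin{itemize}
\item[(F1)] The singular values of a standard Gaussian $N\times n$ matrix, $N\le n$, are at least $\sqrt n-\sqrt N-t$ and at most $\sqrt n+\sqrt N+t$. Each bound fails with probability at most $e^{-t^2/2}$.
\item[(F2)] Let $V\subset\R^n$ be a uniformly random subspace of given dimension. A supremum of $\ip{\Pi_V}{X}$ over a fixed set of matrices with $\|X\|\le L$ differs from its mean by more than $t$ with probability at most $2e^{-cnt^2/L^2}$.
\item[(F3)] The spectrum of a Wigner matrix follows the semicircle law, and $\|W\|_\op\to2$ in probability. A symmetric matrix with independent, centered, bounded entries of variance at most $\sigma^2+o(1)$ has operator norm at most $(2\sigma+o(1))\sqrt n$ w.h.p.
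\end{itemize}

\subsection{High-order Planted Models and Their Relaxations}

\begin{definition}[Planted model \cite{KH}]
In $\mathcal M(n,m,r,k,p,q)$, we choose $r$ disjoint $k$-subsets $C_1,\dots,C_r$ of $[n]$ uniformly at random. Their \emph{agreement tensor} is $Y^*=\sum_a\one_{C_a}^{\otimes m}$. We observe a symmetric $0$--$1$ tensor $A$ whose entries are independent up to symmetry, with $\E[A\mid Y^*]=q\one^{\otimes m}+(p-q)Y^*$, where $p>q$.
\end{definition}

The case $r=1$ is the densest subhypergraph model, and $rk=n$ is the stochastic block model.

\begin{definition}[Semidefinite relaxation]
A set has a \emph{lift of size $s$} if it is an affine image of an affine section of the cone of $s\times s$ PSD matrices. A \emph{relaxation of size $s$} is such a set $\cK$ that contains every agreement tensor. It may depend on all the parameters, but not on $A$. It \emph{succeeds} if $Y^*$ is the unique maximizer of $\ip AY$ over $\cK$, and it \emph{fails} if $Y^*$ is not a maximizer.
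\end{definition}

Linear programs and the sum-of-squares hierarchy are special cases. We assume no symmetry and no bound on the coefficients. Adding a linear inequality increases the size by at most one, and adding an $n\times n$ semidefinite constraint increases it by at most $n$.

\section{Limits of Efficient Exact Partitioning}

For $m=2$, the program of \cite{CX,KH} is the following relaxation of size $O(n^2)$:
\begin{equation}\label{eq:prog}
\text{maximize }\ip AY\quad\text{subject to}\quad\|Y\|_*\le rk,\quad\ip{\one\one^\top}{Y}=rk^2,\quad0\le Y\le1 .
\end{equation}
Our first two theorems assume that
\begin{equation}\label{eq:range}
r^2\log n=o(k^2/n),\qquad k\le n/2,\qquad n-rk\text{ is either $0$ or at least $k$}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $m=2$. Fix $q\in(0,1)$ and $\lambda>0$, and put $p=q+\lambda\sqrt{nq(1-q)}/k$. Assume \eqref{eq:range} and $k=o(n/\log n)$.
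\begin{itemize}
\item[(i)] If $\lambda<2$, every relaxation of size $\exp(o(k^2/n))$ fails w.h.p.
\item[(ii)] If $\lambda>2$, program \eqref{eq:prog} succeeds w.h.p.
\end{itemize}
\end{theorem}

Part (ii) is the argument of \cite{CX,KH} with the constant tracked. Part (i) is the main result, and it follows from the next theorem. For a choice $x$ of clusters with agreement matrix $Y_x$, let $Z_x=HY_xH/\tr(HY_xH)$.

\begin{theorem}\label{thm:wigner}
Assume \eqref{eq:range}. Let $\cZ$ contain every $Z_x$ and have a lift of size $\exp(o(k^2/n))$. If $W$ is a Wigner matrix, then $\sup_{Z\in\cZ}\ip WZ\ge2-o(1)$ w.h.p.
\end{theorem}

\begin{theorem}\label{thm:high}
For every $m\ge2$ and $q\in(0,1)$ there is $c>0$ with the following property. Suppose that $c^{-1}\log n\le D\le k\le cn$ and
\[
(p-q)^2\le c\min\Big\{\frac{n^{m/2}}{k^mD^{m/2-1}},\ \frac1{D^{m-1}}\Big\}.
\]
Then, for any $r$, every relaxation of size at most $e^{cD}$ fails w.h.p.
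\end{theorem}

\textbf{Remark on the SK model.}
For $r=2$ and $k=n/2$, the matrices $Z_x$ are $vv^\top/n$ with $v\in\{\pm1\}^n$ balanced. By Theorem \ref{thm:wigner}, every relaxation of $\max_{v\in\{\pm1\}^n}v^\top Wv/n$ of size $2^{o(n)}$ has value at least $2-o(1)$. The true maximum is about $1.526$. Sum-of-squares of degree $o(n)$ has size $2^{o(n)}$, so this raises the degree bound of \cite{GJ} from $n^\delta$ to the optimal order $n$.

\textbf{Remark on other algorithms.}
Theorem \ref{thm:sharp} separates exact relaxations from general polynomial-time algorithms. Let $r=1$ and $1<\lambda<2$, and hold out a small constant fraction of the vertices. On the rest, the top eigenvalue of $A-q\one\one^\top$ separates from the bulk \cite{KY}, so its unit eigenvector $v$ has $|\ip v{\one_{C_1}}|=\Omega(\sqrt k)$. For a held-out vertex $i$, the score $|\sum_j(A_{ij}-q)v_j|$ is $\Omega(\sqrt{n/k})$ if $i\in C_1$ and $O(\sqrt{\log n})$ otherwise. Repeating this for constantly many held-out sets recovers $C_1$ exactly.

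\textbf{Remark on rates.}
For fixed $m$ and $q$, the sufficient condition stated in \cite{KH} is $(p-q)^2\gtrsim n/k^{m-1}$. Let $m\ge4$ and $k=n^\kappa$ with $1/(m-1)<\kappa<1$. At that signal strength, Theorem \ref{thm:high} shows that a successful relaxation must have size $\exp(n^{\Omega(1)})$.

\subsection{Technical Lemmas}

The first lemma is the known factorization theorem \cite{GPT}, with a rescaling in the spirit of \cite{BDP}.

\begin{lemma}\label{lem:fact}
Let $\cK$ have a lift of size $s$ and contain finitely many points $Y_x$. There are PSD matrices $Q(x)$ with $\|Q(x)\|\le s+1$ such that the following holds. For each affine function $\ell\ge0$ on $\cK$, some PSD matrix $P$ satisfies $\ell(Y_x)=\ip P{Q(x)}$ for all $x$, and $\|P\|\le\max_x\ell(Y_x)$.
\end{lemma}
\begin{proof}
After passing to a face of the PSD cone, the lift contains a positive definite point. Duality then writes $\ell$, as a function of the lifted variable $X$, as $\ip{P_0}X+t$ with $P_0\succeq0$ and $t\ge0$. Put $Q(x)=X_x\oplus1$, where $X_x$ lifts $Y_x$, and $P=P_0\oplus t$. Restrict to the sum of the ranges of the $Q(x)$. After a congruence, the identity maximizes the determinant over their convex hull. Optimality gives $\tr Q(x)\le s+1$. Also $\tr P=\ip PI\le\max_x\ell(Y_x)$.
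\end{proof}

Let $F$ be a square-integrable matrix function of a standard Gaussian $\xi\in\R^M$. Its Hermite expansion gives
\[
f(z):=\E F(\xi+z)=\sum_{K\ge0}\frac{f_K[z^{\otimes K}]}{\sqrt{K!}},\qquad\sum_K\|f_K\|^2=\|F\|_{L^2}^2 .
\]
If $F$ is PSD, then so is $f$, but its Taylor polynomials need not be. The next lemma completes them to sums of squares. Its proof combines a two-point inequality with the central limit theorem, as in Gross's approach to hypercontractivity \cite{Gro}.

\begin{lemma}\label{lem:gram}
Let $F$ be PSD-valued, let $D\ge0$, and put $e(z)=\bigoplus_{i=0}^D(2z)^{\otimes i}/\sqrt{i!}$. There is a PSD matrix $\Gamma$ with $\|\Gamma\|\le\|F\|_{L^2}$ such that
\[
S(z):=(I\otimes e(z))^\top\,\Gamma\,(I\otimes e(z))=\sum_{K\le2D}\frac{S_K[z^{\otimes K}]}{\sqrt{K!}}
\]
has $S_K=f_K$ for $K\le D$. Moreover, $\|S_K\|\le3^K\|F\|_{L^2}$ for all $K$.
\end{lemma}
\begin{proof}
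\emph{One bit.} Suppose that $U\pm U'\succeq0$. We claim that there is a PSD $2\times2$ block matrix $G$ with
\begin{equation}\label{eq:two}
G_{00}=U,\qquad2(G_{01}+G_{10})=U',\qquad\|G\|^2\le\|U\|^2+\|U'\|^2 .
\end{equation}
By compactness we may assume $U\succ0$. Let $X$ be the symmetric solution of $XU+UX=U'$. If $Xv=av$, then $v^\top U'v=2a\,v^\top Uv$, so $\|X\|_\op\le1/2$. Also
\[
\|U'\|^2=2\|XU\|^2+2\|U^{1/2}XU^{1/2}\|^2\ge2\|XU\|^2 .
\]
Take $G=(I,X/2)^\top U(I,X/2)$. Then $\|G\|^2=\|U\|^2+\frac12\|XU\|^2+\frac1{16}\|XUX\|^2$, which gives \eqref{eq:two}.

\emph{The cube.} Let $\widetilde F$ be a PSD function on $\{\pm1\}^L$. For each value of the other bits, write it as $U+\epsilon U'$ in the first bit $\epsilon$, and replace it by $G$. This gives a larger PSD function of $L-1$ bits, and its mean squared norm has not increased. Evaluating $G$ on the vector $(1,2\zeta)$ gives $U+\zeta U'$ modulo $\zeta^2$.

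Repeat this for every bit. We obtain a PSD matrix $\widetilde\Gamma$, with blocks indexed by subsets of $[L]$, such that $\|\widetilde\Gamma\|^2\le\E\|\widetilde F\|^2$. In the sum
\begin{equation}\label{eq:cube}
\sum_{E,E'\subset[L]}\widetilde\Gamma_{E,E'}\,(2\zeta)^E(2\zeta)^{E'},
\end{equation}
the terms with $E\cap E'=\emptyset$ add up to the multilinear extension $\widetilde F(\zeta)$. By Cauchy--Schwarz, the sum of the other terms has norm at most
\begin{equation}\label{eq:diag}
4\|\widetilde\Gamma\|\,e^{4\|\zeta\|^2}\Big(\sum_l|\zeta_l|^4\Big)^{1/2}.
\end{equation}

\emph{The Gaussian limit.} First let $F$ be bounded and continuous. Take $L=MT$, and define $\widetilde F$ by substituting $T^{-1/2}\sum_{t\le T}\epsilon_{it}$ for $\xi_i$. Set $\zeta_{it}=z_i/\sqrt T$ and let $T\to\infty$. The central limit theorem gives $\E\|\widetilde F\|^2\to\|F\|_{L^2}^2$, and $\widetilde F(\zeta)\to f(z)$ for real $z$. On compact sets of complex $z$, the bound \eqref{eq:diag} tends to zero and \eqref{eq:cube} stays bounded. Hence the Taylor coefficients of \eqref{eq:cube} in $z$ converge to those of $f$.

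The map $z\mapsto\zeta$ is an isometry. The numbers $(2\zeta)^E$ with $|E|=i$ are coordinates of $(2\zeta)^{\otimes i}/\sqrt{i!}$ in an orthonormal system. So $((2\zeta)^E)_{|E|\le D}$ is the image of $e(z)$ under a linear contraction. Pull $\widetilde\Gamma$ back by this contraction, and let $\Gamma$ be a subsequential limit. Approximation in $L^2$ and another subsequential limit handle general $F$.

Finally, $\|S_K\|\le2^K\sum_i\binom Ki^{1/2}\|\Gamma_{i,K-i}\|\le(2\sqrt2)^K\|\Gamma\|$.
\end{proof}

When $P$ or $\Gamma$ depends on a parameter, we take the admissible matrix of least norm. This choice is measurable.

We now introduce the negatively spiked model. Let $x$ be a random element of a finite set, and let $\Pi_x$ be orthogonal projections on $\R^n$. With $x'$ an independent copy of $x$, put
\[
u_x=\sqrt{n/2}\;\Pi_x\in\R^{n\times n},\qquad\tau=\ip{u_x}{u_{x'}}\ge0 .
\]
Let $y$ be a standard Gaussian $N\times n$ matrix independent of $x$. Expand the density of $N$ independent rows $\mathcal N(0,I-\beta\Pi_x)$, relative to the law of $y$, as $\sum_K\beta^KL_K(y,x)$. A Gaussian integral shows that the inner product of two such densities is $\det(I-\beta\beta'\Pi_x\Pi_{x'})^{-N/2}$. Taking logarithms, we see that this series in $\beta\beta'$ has nonnegative coefficients, bounded by those of $(1-\beta\beta'\ip{\Pi_x}{\Pi_{x'}})^{-N/2}$. Thus
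\[
0\le\E_yL_K(y,x)L_K(y,x')\le\tau^K/K!\qquad\text{if }N+2K\le n .
\]
For such $K$, any tensor function $G(y)$, and any $Q$ with $\|Q(x)\|\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\big|\E\,L_K(y,x)\,\ip{G(y)}{Q(x)\otimes u_x^{\otimes K'}}\big|\le\|G\|_{L^2}\big(\E\tau^{K+K'}/K!\big)^{1/2}.
\end{equation}

The next lemma says that the truncated likelihood ratio is almost positive on PSD tests. It is essential that $\beta$ may be arbitrarily close to $1$.

\begin{lemma}\label{lem:pos}
Fix $\beta\in(0,1)$ and put $R=\beta^{-1/4}$. Suppose that $N+4D\le n$ and that $\E\tau^K\le BR^{2K}K!$ for $0\le K\le D$. Let $Q(x)$ and $P(y)$ be PSD matrices of any common dimension, with $\|Q(x)\|\le1$ and $\|P(y)\|\le1$. Then
\[
\sum_{K\le D}\beta^K\,\E\,L_K(y,x)\ip{Q(x)}{P(y)}\ \ge\ -C\sqrt B\,e^{-cD},
\]
where $c,C>0$ depend only on $\beta$.
\end{lemma}
\begin{proof}
All constants depend only on $\beta$. For a power series $h(\theta)=\sum h_i\theta^i$, put $[h]=\sum_{i\le D}h_i$ and $|h|_R=\sum_i|h_i|R^i$. The norm $|\cdot|_R$ is submultiplicative.

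\emph{Step 1: planting in small steps.} Let $J$ be a large constant. Put $\delta=1/J$, $a=\sqrt{1-\delta}$ and $\beta_j=\beta j/J$. For $1\le j\le J$ define
\[
c_j(\theta)=1-\sqrt{\frac{1-\theta\beta_j/(1-\delta)}{1-\theta\beta_{j-1}}},\qquad\gamma_j(\theta)=-\frac{3\sqrt2\,a}{\sqrt\delta}\,c_j(\theta).
\]
These functions vanish at $0$ and are real on $[0,1]$. On the disc $|\theta|\le R^2$ they are analytic, and $c_j=O(\delta)$. Cauchy's estimate therefore gives $\eta:=\max_j|\gamma_j|_R=O(J^{-1/2})$. Put $w=(1-R^{-2})/2$, and fix $J$ so that $4R\eta/\sqrt w\le1/2$.

Let $T_y$ be the linear map $X\mapsto yX/(3\sqrt n)$. Suppose that $y$ has independent rows $\mathcal N(0,I-\theta\beta_{j-1}\Pi_x)$, and let $\xi$ be an independent standard Gaussian matrix. Then
\begin{equation}\label{eq:chain}
ay+\sqrt\delta\,\big(\xi+\gamma_j(\theta)T_yu_x\big)=ay\,(I-c_j(\theta)\Pi_x)+\sqrt\delta\,\xi
\end{equation}
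has independent rows $\mathcal N(0,I-\theta\beta_j\Pi_x)$. So each step is a Gaussian shift, given the preceding one.

Put $\omega(y)=\max\{1,\|y\|_\op/(3\sqrt n)\}$, so that $\|T_y\|_\op\le\omega(y)$. For standard Gaussian $y$, (F1) gives $\E\,\omega(y)^n\le2$.

\emph{Step 2: sums of squares.} Let $D_1,\dots,D_J$ be integers with $2\sum_jD_j\le D$, to be chosen later. We define PSD functions $F_J,\dots,F_0$, starting from $F_J=P$. For each $y$, apply Lemma \ref{lem:gram} with degree $D_j$ to $\xi\mapsto F_j(ay+\sqrt\delta\xi)$. Let $F_{j-1}(y)$ be the pullback of the resulting $\Gamma$ by $I\otimes\bigoplus_{i\le D_j}T_y^{\otimes i}$. Then
\[
\|F_{j-1}(y)\|^2\le\omega(y)^{4D_j}\,\E_\xi\|F_j(ay+\sqrt\delta\xi)\|^2 .
\]
The chain $y\mapsto ay+\sqrt\delta\xi$ preserves the standard Gaussian law. Iterating this bound and applying H\"older's inequality gives, for $K_1\le D$,
\begin{equation}\label{eq:hold}
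\|F_0\|_{L^2}^2\le2,\qquad\E\,\omega(y)^{2K_1}\|F_j(ay+\sqrt\delta\xi)\|^2\le\E\,\omega(y)^{4D}\le2 .
\end{equation}

Put $v_j=\bigoplus_{i\le D_j}(2\gamma_j(\theta)u_x)^{\otimes i}/\sqrt{i!}$ and $E_j=I\otimes v_J\otimes\dots\otimes v_{j+1}$. For small $\theta$ define
\[
g_j(\theta)=\sum_{K\ge0}(\theta\beta_j)^K\,\E\,L_K(y,x)\ip{Q(x)}{E_j^\top F_j(y)E_j}.
\]
The quantity in the lemma is $[g_J]$. Since $\beta_0=0$, the function $g_0$ is analytic on $|\theta|\le R^2$, and $g_0(1)\ge0$.

\emph{Step 3: the error of one step.} Use \eqref{eq:chain} to write $g_j$ as an expectation over the law at step $j-1$. It then differs from $g_{j-1}$ only in that the function $f$ of Lemma \ref{lem:gram} appears in place of $S$, at the point $z=\gamma_jT_yu_x$. The difference $f-S$ has only terms of degree $K_1>D_j$, and $\|f_{K_1}-S_{K_1}\|$ is at most $4^{K_1}$ times the relevant $L^2$ norm.

Consequently $g_j-g_{j-1}=\sum b\,h(\theta)$. The sum runs over $K_0\ge0$, $K_1>D_j$ and $\nu=(\nu_i,\nu_i')_{i>j}$ with $0\le\nu_i,\nu'_i\le D_i$. Here
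\[
h(\theta)=(\theta\beta_{j-1})^{K_0}\,\gamma_j^{K_1}\prod_{i>j}(2\gamma_i)^{\nu_i+\nu_i'},\qquad
b=\frac{\E\,L_{K_0}(y,x)\ip{G(y)}{Q(x)\otimes u_x^{\otimes(K_1+|\nu|)}}}{\sqrt{K_1!\,\nu!}},
\]
and $G(y)$ is the $\nu$-block of $(f_{K_1}-S_{K_1})\circ T_y^{\otimes K_1}$.

Put $K=K_0+K_1+|\nu|$. For fixed $n$ the numbers $b$ grow at most exponentially in $K$, so the series converges uniformly near $\theta=0$. Since $h$ vanishes to order at least $K$, only terms with $K\le D$ contribute to $[g_j-g_{j-1}]$. For these terms, \eqref{eq:cs} and \eqref{eq:hold} give
\[
|b|\le\sqrt{2B}\,4^{K_1}R^K\Big(\frac{K!}{K_0!\,K_1!\,\nu!}\Big)^{1/2}
\le\sqrt{2B}\,4^{K_1}R^K\cdot R^{K_0}w^{-K_1/2}(2J/w)^{|\nu|/2}.
\]
The last step is the multinomial theorem with weights $R^{-2}$, $w$ and $w/(2J)$, whose total is at most $1$. By the choices of $R$ and $J$,
\[
|b|\,|h|_R\le\sqrt{2B}\,R^{-K_0}\,2^{-K_1}\,C_0^{|\nu|}.
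\]
Summing, with $C_1=(1+C_0)^2$, we obtain
\begin{equation}\label{eq:step}
\big|[g_j]-[g_{j-1}]\big|\le C\sqrt B\;2^{-D_j}\,C_1^{\sum_{i>j}D_i}.
\end{equation}
The same expansion for $g_0$ has $K_0=K_1=0$ and $|\nu|\le D$. It gives
\begin{equation}\label{eq:tail}
\big|[g_0]-g_0(1)\big|\le R^{-D}|g_0|_R\le C\sqrt B\,R^{-D}\,C_1^{\sum_iD_i}.
\end{equation}

\emph{Step 4: choosing the degrees.} Take an integer $M\ge2$ with $C_1^{1/(M-1)}\le\sqrt2$, and put $D_j=M^{J-j}\lfloor c_0D\rfloor$. Choose $c_0>0$ so small that $2\sum_jD_j\le D$ and $C_1^{\sum_jD_j}\le R^{D/2}$. Then \eqref{eq:step} is at most $C\sqrt B\,2^{-D_j/2}$, and \eqref{eq:tail} is at most $C\sqrt B\,R^{-D/2}$. Adding these $J+1$ bounds proves the lemma.
\end{proof}

From now on, until Section \ref{sec:high}, $x$ is a uniformly random choice of clusters. Its \emph{classes} are the clusters and, if nonempty, the set of remaining vertices. Let $\Pi_x$ project onto the vectors that sum to zero and are constant on each class. Then $Z_x$ is PSD, has trace one, and is supported on the range of $\Pi_x$.

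\begin{lemma}\label{lem:mom}
Assume \eqref{eq:range}. For each $R>1$ there is $c>0$ such that $\E\tau^K\le BR^{2K}K!$ for all $K\le ck^2/n$, where $B=\exp(o(k^2/n))$.
\end{lemma}
\begin{proof}
There are $l\le r+1$ classes, of sizes $n_a\ge k$. Let $N_{ab}$ be the size of the intersection of class $a$ of $x$ with class $b$ of $x'$. Write $N_{ab}=\mu_{ab}(1+v_{ab})$, where $\mu_{ab}=n_an_b/n\ge\mu:=k^2/n$. A direct calculation gives $\tau=\frac12\sum\mu_{ab}v_{ab}^2$.

By the entropy bounds for multinomial coefficients, a given table $(N_{ab})$ has probability at most $(n+1)^{2l}\exp(-\sum\mu_{ab}\phi(v_{ab}))$, where
\[
\phi(v)=(1+v)\log(1+v)-v\ge\frac{v^2}{2(1+|v|/3)} .
\]
Since $|v_{ab}|\le\sqrt{2\tau/\mu}$, the sum in the exponent is at least $h(\tau):=\tau/(1+\sqrt{\tau/\mu})$. There are at most $(n+1)^{l^2}$ tables. Hence $\E\tau^K\le B\sup_tt^Ke^{-h(t)}$ with $B=(n+1)^{l^2+2l}$.

Put $t_0=(R^2-1)^2\mu$, and let $K\le h(t_0)/2$. Because $th'(t)\ge h(t)/2$, the supremum is attained on $[0,t_0]$. There $h(t)\ge t/R^2$, so the supremum is at most $R^{2K}K!$.
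\end{proof}

\begin{lemma}\label{lem:sub}
Let $\cZ$ be as in Theorem \ref{thm:wigner}, and suppose that its elements are PSD with trace one. Fix $\delta\in(0,1)$, and let $V$ be a uniformly random subspace of dimension $\lceil\delta n\rceil$. Then $\E\sup_{Z\in\cZ}\ip{\Pi_V}Z\to1$.
\end{lemma}
\begin{proof}
Suppose that the expectation is at most $1-2\varepsilon$ along a subsequence. Realize $V$ as the kernel of $y$, with $N=n-\lceil\delta n\rceil$. By (F1) and (F2), there is an event $\cG$ of probability $1-e^{-\Omega(n)}$ on which
\[
\sup_{Z\in\cZ}\ip{\Pi_V}Z\le1-\varepsilon,\qquad\frac{\delta^2}{16}(I-\Pi_V)\preceq\frac{y^\top y}n\preceq9I .
\]
Put $t=\varepsilon\delta^2/32$ and $\ell_y(Z)=\ip{y^\top y/n-2tI}Z$. On $\cG$ we have $0\le\ell_y\le9$ throughout $\cZ$. Lemma \ref{lem:fact} gives $\one_{\cG}\,\ell_y(Z_x)=\ip{P(y)}{Q(x)}$, where $P=0$ off $\cG$.

Take $\beta=1-t$ and $D=\lfloor c'k^2/n\rfloor$ with $c'$ small. If $s$ is the size of the lift, Lemmas \ref{lem:pos} and \ref{lem:mom} give
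\[
\sum_{K\le D}\beta^K\,\E\,L_K(y,x)\,\one_{\cG}\,\ell_y(Z_x)\ge-9(s+1)C\sqrt B\,e^{-cD}=-o(1).
\]
By \eqref{eq:cs}, removing $\one_{\cG}$ changes the left side by at most $e^{-\Omega(n)}\sqrt B\sum_K(\beta R)^K=o(1)$.

Under the spiked law, the mean of $\ell_y(Z_x)$ is $(N/n)(1-\beta)-2t$. This is affine in $\beta$, so truncation at $D\ge1$ does not change it. The sum without $\one_{\cG}$ is therefore at most $-t$, a contradiction.
\end{proof}

The eigenspaces of a Bernoulli matrix are not uniformly distributed. The last lemma finds a subspace near the top of the spectrum that is close enough to uniform. It compares an exponential moment with its Gaussian value, in the spirit of \cite{GH}.

\begin{lemma}\label{lem:edge}
Let $W$ be a Wigner matrix. Fix $b\in(0,1)$, and let $d\to\infty$ with $d=o(n)$. One can couple $W$ with a $d$-dimensional subspace $V$, and find an event $\cG$ of probability $1-o(1)$, such that $\ip W{\Pi_V}\ge(2-b)d$ on $\cG$ and
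\[
\mathbb P(\cG,\ V\in\mathcal B)\le e^{o(nd)}\,\mathbb P_{\mathrm{unif}}(\mathcal B)
\]
uniformly over measurable sets $\mathcal B$ of subspaces.
\end{lemma}
\begin{proof}
Constants may depend on $b$ and on the entry law. Put $\delta=d/n$ and $\alpha=2/(2+b)$. Define $\iota>0$ by $\alpha^2+\iota^2=1/(1+b)$. Put $\zeta=\alpha+\mathrm i\iota$ and $\eta=b\iota$, so that $z:=\zeta+1/\zeta=2-\mathrm i\eta$.

Given $W$, let $g\in\R^{n\times d}$ have independent columns $\mathcal N(0,\Sigma)$, where
\[
\Sigma=b\big((W-2I)^2+\eta^2I\big)^{-1}=(b/\eta)\operatorname{Im}(zI-W)^{-1}.
\]
Let $V$ be the column span of $g$. For the semicircle law, the means of $(z-t)^{-1}$ and of $\log|z-t|^2$ are $\zeta$ and $\operatorname{Re}\zeta^2-\log|\zeta|^2$. Hence, in probability,
\begin{equation}\label{eq:sc}
\tfrac1n\tr\Sigma\to1,\qquad\tfrac1n\tr(\Sigma W)\to2\alpha,\qquad-\tfrac1n\log\det\Sigma\to\operatorname{Re}\zeta^2+\log(1+1/b).
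\end{equation}

\emph{Step 1: typical $g$.} Write $g_i$ for the rows of $g$, and $g_E$ for the submatrix with rows in $E$. W.h.p.,
\begin{equation}\label{eq:typ}
\|g^\top g/n-I\|_\op=o(1),\qquad\max_{|E|\le\delta^{1/5}n}\|g_E\|_\op^2=o(n),\qquad\sum_{i\ne j}\ip{g_i}{g_j}^4\le\delta^{-1/4}n^2d^2 .
\end{equation}
The first bound follows from a net argument, since $\|\Sigma\|_\op\le C$ and $d=o(n)$. The second follows from (F1) and a union bound.

For the third, let $G=(zI-W)^{-1}$, and let $G^{(i)}$ be the resolvent with row and column $i$ deleted. The identity $G_{ij}=G_{ii}\sum_lW_{il}G^{(i)}_{lj}$ gives $\E\Sigma_{ij}^4\le C/n^2$ for $i\ne j$. Thus $\E\ip{g_i}{g_j}^4\le C(d^2+d^4\,\E\Sigma_{ij}^4)\le Cd^2$, and Markov's inequality applies.

We also have $\ip W{\Pi_V}/d\to2\alpha>2-b$ in probability. Let $\cG$ be the event that $\ip W{\Pi_V}\ge(2-b)d$ and that \eqref{eq:sc} and \eqref{eq:typ} hold, with deterministic error rates.

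Put $\kappa=\alpha+\frac12\log(1+1/b)$. Note that $\operatorname{Re}\zeta^2-\eta^2/b+1=2\alpha$. So on $\cG$, the conditional density of $g$ relative to a standard Gaussian matrix is
\[
\exp\big((\kappa+o(1))nd-\|(W-2I)g\|^2/(2b)\big).
\]
A standard Gaussian matrix spans a uniform subspace. It therefore suffices to show, for each fixed $g$ satisfying \eqref{eq:typ}, that
\begin{equation}\label{eq:ann}
\E_W\exp\big(-\|(W-2I)g\|^2/(2b)\big)\le e^{-(\kappa-o(1))nd}.
\end{equation}

\emph{Step 2: a Fourier integral.} Let $h\in\R^{n\times d}$ have independent $\mathcal N(0,1/b)$ entries. For $X=(W-2I)g$,
\[
e^{-\|X\|^2/(2b)}=e^{\alpha\ip gX+b\alpha^2\|g\|^2/2}\;\E_h\,e^{\mathrm i\ip h{X+b\alpha g}} .
\]
Put $s_{ij}=2\alpha\ip{g_i}{g_j}/\sqrt n$ and $t_{ij}=(\ip{h_i}{g_j}+\ip{h_j}{g_i})/\sqrt n$. The left side of \eqref{eq:ann} is at most
\begin{equation}\label{eq:four}
e^{(b\alpha^2/2-2\alpha+o(1))nd}\;\E_h\Lambda(h),\qquad\Lambda(h)=\prod_{i<j}\big|\E\,e^{(s_{ij}+\mathrm it_{ij})\sqrt nW_{ij}}\big| .
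\end{equation}
Each factor of $\Lambda$ is at most $e^{Cs_{ij}^2}$. If $|s_{ij}|\le\delta^{1/4}$, it is at most $e^{(1+o(1))s_{ij}^2/2}$. If also $|t_{ij}|\le\delta^{1/4}$, we call the pair \emph{good}, and Taylor expansion gives the extra factor $e^{-(1-o(1))t_{ij}^2/2}$. All other pairs, including diagonal ones, are \emph{bad}.

By \eqref{eq:typ}, $\frac12\sum_{i<j}s_{ij}^2\le(\alpha^2+o(1))nd$, and pairs with $|s_{ij}|>\delta^{1/4}$ contribute $O(\delta^{1/4}nd)$ to this sum. Thus
\begin{equation}\label{eq:lam}
\Lambda(h)\le\exp\Big((\alpha^2+o(1))nd-\frac{1-o(1)}4\sum_{(i,j)\text{ good}}t_{ij}^2\Big),
\end{equation}
where the sum is over ordered pairs.

\emph{Step 3: integrating over $h$.} For a large constant $C'$, the event $\|h\|^2>C'nd$ has probability at most $(1+1/b)^{-nd}$. Outside this event there are $O(\delta^{1/2}n^2)$ bad pairs. So the set $E$ of rows with more than $\delta^{1/4}n$ bad pairs has size $O(\delta^{1/4}n)$. By the second bound in \eqref{eq:typ}, bad pairs with $i,j\notin E$ contribute $o(\|h\|^2)$ to $\sum t_{ij}^2$.

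Delete the rows in $E$ to obtain $g'$ and $h'$. Let $h''$ be the projection of $h'$ orthogonally to the column span of $g'$. Then
\[
\sum_{(i,j)\text{ good}}t_{ij}^2\ge\frac1n\|h'g'^\top+g'h'^\top\|^2-o(nd)\ge2\|h''\|^2-o(nd).
\]
For each fixed $E$ we have $\E_he^{-\|h''\|^2/2}=(1+1/b)^{-(n-|E|-d)d/2}$, and there are at most $2^n=e^{o(nd)}$ choices of $E$. By \eqref{eq:lam},
\[
\E_h\Lambda(h)\le e^{(\alpha^2+o(1))nd}(1+1/b)^{-nd/2}.
\]
Since $b\alpha^2/2-2\alpha+\alpha^2=-\alpha$, substitution in \eqref{eq:four} proves \eqref{eq:ann}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wigner}}

\begin{proof}
Intersect $\cZ$ with the PSD matrices of trace one. This adds $n$ to the size. By Lemma \ref{lem:sub} and a diagonal argument, there is a sequence $d'=o(n)$, $d'\to\infty$, such that the conclusion of that lemma holds in dimension $d'$. We may now replace $\cZ$ by its closure, since this changes no supremum.

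Fix a small $\varepsilon>0$ and put $d=\lceil d'/\varepsilon\rceil$. For a $d$-dimensional subspace $V$ define
\[
\Psi(V)=\max\big\{\ip{\Pi_V}X:\ \|X\|_\op\le1/d',\ \ 0\preceq X\preceq Z\text{ for some }Z\in\cZ\big\}.
\]
Below, $C$ denotes absolute constants. We use the inequality
\begin{equation}\label{eq:split}
M\preceq2\Pi M\Pi+2(I-\Pi)M(I-\Pi),
\end{equation}
valid for every PSD matrix $M$ and every orthogonal projection $\Pi$.

First let $V$ be uniform, and let $V'\subset V$ be a uniform subspace of dimension $d'$. Let $Z(V')\in\cZ$ maximize $\ip{\Pi_{V'}}Z$, and put $\bar Z=\E[Z(V')\mid V]\in\cZ$. Let $U$ be spanned by the top $d'$ eigenvectors of $\bar Z$. Since $U$ depends only on $V$, we have $\E\|\Pi_U\Pi_{V'}\|_\op^2\le Cd'/d$. This is the usual bound for a $d'\times d'$ corner of a random $d\times d$ orthogonal matrix. By \eqref{eq:split},
\[
\E\ip{\Pi_U}{\bar Z}\le2\,\E\|\Pi_U\Pi_{V'}\|_\op^2+2\,\E\ip{I-\Pi_{V'}}{Z(V')}\le C\varepsilon+o(1).
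\]
The matrix $X=(I-\Pi_U)\bar Z$ is admissible in $\Psi$, and $\E\ip{\Pi_V}{\bar Z}\to1$. Hence $\E\Psi(V)\ge1-C\varepsilon-o(1)$. Every admissible $X$ has $\|X\|^2\le1/d'$. After increasing $C$, (F2) gives
\[
\mathbb P_{\mathrm{unif}}\big(\Psi<1-C\varepsilon\big)\le2e^{-c\varepsilon^3nd}.
\]

Now take $V$ from Lemma \ref{lem:edge} with $b=\varepsilon^2$. The last bound absorbs the factor $e^{o(nd)}$. So w.h.p.\ there is an admissible pair $X\preceq Z$ with $\ip{\Pi_V}X\ge1-C\varepsilon$. In particular, $\tr(Z-X)$ and $\ip{I-\Pi_V}X$ are at most $C\varepsilon$.

Let $M=\|W\|_\op I-W$. W.h.p., $0\preceq M\preceq5I$ and $\ip M{\Pi_V}\le(\varepsilon^2+o(1))d$. By \eqref{eq:split},
\[
\ip MZ\le5\tr(Z-X)+\frac2{d'}\ip M{\Pi_V}+10\ip{I-\Pi_V}X=O(\varepsilon).
\]
Thus $\ip WZ\ge2-O(\varepsilon)$ w.h.p., and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

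\begin{proof}
Write $\sigma^2=q(1-q)$.

(i) Intersect $\cK$ with the constraints $Y\succeq0$, $Y\ge0$, $\tr Y=rk$ and $\ip{\one\one^\top}Y=rk^2$. The size remains $\exp(o(k^2/n))$. Let $\cZ$ be the image of this set under
\[
Y\mapsto Z=\frac{HYH}{rk(1-k/n)} .
\]
The matrix $Y/(rk)$ is PSD, has trace one, and has mass $k/n=o(1)$ in the direction $\one$. Hence $\|Y/(rk)-Z\|_*=o(1)$ uniformly.

Couple $A$ with the adjacency matrix $A_0$ of $G(n,q)$ so that $A\ge A_0$ entrywise. Write $A_0=q(\one\one^\top-I)+\sigma\sqrt n\,W$, where $W$ is a Wigner matrix. By Theorem \ref{thm:wigner}, w.h.p.\ some feasible $Y$ satisfies
\[
\ip AY\ge\ip{A_0}Y\ge qrk^2+(2-o(1))\,\sigma\sqrt n\,rk .
\]
Chebyshev's inequality gives $\ip A{Y^*}=qrk^2+(\lambda+o(1))\sigma\sqrt n\,rk$ w.h.p. This is smaller when $\lambda<2$.

(ii) Put $E=A-\E[A\mid Y^*]$, $\Pi=Y^*/k$ and $E^\perp=(I-\Pi)E(I-\Pi)$. By (F3) and Hoeffding's inequality, w.h.p.
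\[
\|E\|_\op\le(2+o(1))\sigma\sqrt n,\qquad\|E-E^\perp\|_\infty\le3\|\Pi E\|_\infty=O\big(\sqrt{(\log n)/k}\big)=o(\sqrt n/k).
\]
Let $Y$ be feasible in \eqref{eq:prog}, and put $\Delta=Y^*-Y$. The linear constraints give $\ip{Y^*}\Delta=\|\Delta\|_1/2$. The matrix $\Pi+E^\perp/\|E\|_\op$ has operator norm one and inner product $rk$ with $Y^*$. So its inner product with $\Delta$ is nonnegative. Therefore
\[
\ip A\Delta\ge\Big(\frac{p-q}2-\frac{\|E\|_\op}{2k}-\|E-E^\perp\|_\infty\Big)\|\Delta\|_1\ge(\lambda-2-o(1))\frac{\sigma\sqrt n}{2k}\|\Delta\|_1 ,
\]
which is positive unless $Y=Y^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:high}}\label{sec:high}

\begin{proof}
Condition on $Y^*$, and take $D$ to be an integer. Constants depend only on $m$ and $q$, and $c$ is chosen last. Put
\[
\rho=k/n,\qquad\mu^2=c_1\min\{n^{m/2}k^{-m}D^{1-m/2},\ D^{1-m}\}.
\]
Then $\mu^2k^m\ge c_1D$. Let $x$ now be a uniform $k$-subset of $[n]$, and put $z_x=\mu(\one_x-\rho\one)^{\otimes m}$. We have $\ip{z_x}{z_{x'}}=\mu^2(|x\cap x'|-k^2/n)^m$. By Bernstein's inequality, the $L^j$ norm of $|x\cap x'|-k^2/n$ is $O(\sqrt{jk^2/n}+j)$. For small $c_1$ it follows that
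\begin{equation}\label{eq:add}
\E|\ip{z_x}{z_{x'}}|^K/K!\le64^{-K}\qquad(K\le2D).
\end{equation}

Let $Y_x$ be the agreement tensor obtained from $Y^*$ by exchanging the vertices of $x\setminus C_1$ with those of $C_1\setminus x$. Then $x$ is one of its clusters. At most $2k$ vertices move, so $Y_x$ lies in
\[
\cK'=\{Y\in\cK:\ 0\le Y\le1,\ \ip{\one^{\otimes m}}Y=rk^m,\ \ip{Y^*}{Y^*-Y}\le2mk^m\}.
\]
On $\cK'$ we have $\|Y-Y^*\|^2\le4mk^m$ and $\ip{\E A}{Y-Y^*}\ge-2m(p-q)k^m$.

Put $h(A)=\sup_{Y\in\cK'}\ip{A-\E A}{Y-Y^*}$. This function is convex and $O(k^{m/2})$-Lipschitz. By Talagrand's concentration inequality, it deviates from its median by any fixed multiple of $\mu k^m$ with probability $e^{-\Omega(D)}$. Since $p-q\le\sqrt{c/c_1}\,\mu$, it suffices to show that the median exceeds $c_2\mu k^m$ for a constant $c_2>0$ independent of $c$.

Suppose not. Then the affine function $\ell_A(Y)=2c_2\mu k^m-\ip{A-\E A}{Y-Y^*}$ is nonnegative on $\cK'$ on an event $\cG$ of probability $1-e^{-\Omega(D)}$. Generate $A$ from a standard Gaussian $\xi\in\R^{n^m}$: each entry is the indicator that the normalized sum of $\xi$ over the orderings of its index exceeds a suitable threshold. Lemma \ref{lem:fact} gives $\one_{\cG}\ell_A(Y_x)=\ip{P(\xi)}{Q(x)}$.

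Apply Lemma \ref{lem:gram} to $P$. Then $\E\ip{Q(x)}{S(z_x)}\ge0$. By Cauchy--Schwarz and \eqref{eq:add}, the terms of degree above $D$ contribute at most $n^{O(1)}e^{cD}\sum_{K>D}(3/8)^K=o(1)$. In the remaining terms, the same bound shows that removing $\one_{\cG}$ costs $n^{O(1)}e^{-\Omega(D)}=o(1)$. So the degree-$D$ Taylor polynomial of
\[
g(\theta)=\E\,\ell_{A(\xi+\theta z_x)}(Y_x)
\]
is at least $-o(1)$ at $\theta=1$. The function $g$ is a linear combination of Gaussian distribution functions. It is entire, and it is bounded by $n^{O(1)}$ on $|\theta|\le2$. Hence $g(1)\ge-o(1)$.

On the other hand, shifting $\xi$ by $z_x$ changes the mean of the entry $A_e$ by at most $C|(z_x)_e|$. For $e\in x^m$ it raises the mean by at least $c_3\mu$. The other clusters of $Y_x$ contribute at most $C\mu r(\rho k)^m$ in absolute value. The clusters of $Y^*$ contribute at most
\[
C\mu r\,\E(|x\cap C_1|+\rho k)^m=O\big(\mu(\rho k^m+k)\big).
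\]
Take $c_2=c_3/4$. For small $c$ we obtain $g(1)\le-c_2\mu k^m\to-\infty$, a contradiction.
\end{proof}

\section{Concluding Remarks}

For dense planted graphs in the range of Theorem \ref{thm:sharp}, the threshold for exact partitioning by semidefinite relaxations of size $\exp(o(k^2/n))$ is $\lambda=2$, and the nuclear norm program attains it. The obstruction is that every such relaxation contains a point lying almost entirely at the top of the spectrum of the noise.

Our lower bounds concern the objective $\ip AY$ and feasible regions that do not depend on the data. They do not cover rounding, or programs built adaptively from $A$. Three cases of the sharp threshold remain open: sparse graphs, block models with between about $n^{1/4}$ and $n^{1/2}$ clusters, and orders $m\ge3$.

\end{document}
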